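# The Price of Additive Noise in Locally Private Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way for a provider of data to obtain local differential privacy is to add symmetric noise. In $d$-dimensional Online Convex Optimization the known regret bounds for such providers are of order $d\sqrt T/\epsilon$, a factor $\sqrt d$ worse than for general randomisers. Since the noise cannot be made smaller, this loss looks unavoidable. In this paper we determine how much of it is. For $\epsilon\le1$ and $T\ge d/\epsilon^2$, the minimax regret over all additive noise distributions and all learners is of order $\epsilon^{-1}\sqrt{dT\min\{d,\,1+\ln(T\epsilon^2/d)\}}$. Additive noise is therefore within a logarithmic factor of general randomisers for polynomial horizons, and this factor is necessary. The upper bound uses a noise density with fine radial ripples and a learner that discards a report unless its norm falls in the middle of a ripple. It extends to unconstrained competitors and to privacy levels that are chosen by the providers and not disclosed.

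## 1 Introduction

A provider who does not trust the learner can protect a datum by adding noise to it. Such noise can be drawn before the datum exists, and the learner can use the report without being told how it was perturbed. Van der Hoeven (2019) turned the second property into a model of user-specified local differential privacy for Online Convex Optimization (OCO). In round $t$ the provider sends $\tilde g_t=g_t+\xi_t$, where $g_t\in\mathbb R^d$ is a subgradient and $\xi_t$ is symmetric noise from a distribution of the provider's choosing. His algorithm adapts to the unknown noise and to the unknown norm of the competitor $u$. With Laplace noise at privacy levels $\epsilon_t\le1$, and with $\Lambda$ a logarithmic factor, its expected regret is

$$\mathbb E[\mathcal R_T(u)]=O\Big(1+\|u\|\sqrt{d^2\,\Lambda\textstyle\sum_{t=1}^T\epsilon_t^{-2}}\Big).\tag{1}$$

Randomisers that do not work by addition achieve $d$ in place of $d^2$ (Duchi et al., 2014, 2018). There are two reasons to expect that additive noise cannot. First, private additive noise must have norm of order $d/\epsilon$, by the packing argument of Hardt and Talwar (2010). Second, the dependence of the regret on the variance of the noise is optimal in the worst case (Jun and Orabona, 2019a). However, the second fact concerns the least informative noise of a given variance, whereas privacy noise can be designed. We therefore ask: *what is the smallest regret that can be achieved if providers only add noise?*

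We construct symmetric noise distributions, one for each privacy level, and a learner that is told neither the levels nor $\|u\|$, such that

$$\mathbb E[\mathcal R_T(u)]=O\Big(1+\|u\|\sqrt{d\,\Lambda\textstyle\sum_{t=1}^T\epsilon_t^{-2}}\Big).\tag{2}$$

In unconstrained OCO the logarithm in such a bound is usually the cost of not knowing $\|u\|$. Here a logarithm remains even when $\|u\|$ is known. For a common level $\epsilon\le1$, competitors in the unit ball, and $T\ge d/\epsilon^2$, we prove that the minimax regret with additive noise is

$$\Theta\left(\frac1\epsilon\sqrt{dT\,\min\Big\{d,\ 1+\ln\frac{T\epsilon^2}{d}\Big\}}\right).\tag{3}$$

So the familiar rate $d\sqrt T/\epsilon$ is optimal only when $T\epsilon^2$ is exponential in $d$.

**Contributions** We introduce the Fresnel randomiser, whose density is within a factor two of a Laplace density, together with one decoder that serves all privacy levels. We use it in an unconstrained algorithm that achieves (2) and keeps the guarantee of Van der Hoeven (2019) when providers use any other symmetric noise. We prove an information inequality for private additive noise in terms of characteristic functions, from which we derive the lower bound in (3). The same arguments give the minimax rate for mean estimation with additive noise.

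**Related work** The closest works are Van der Hoeven (2019) and Jun and Orabona (2019a,b), who study unconstrained learning with the Laplace randomiser of Song et al. (2015). Their bounds scale with $d/\epsilon$, and we know of no better regret bound for additive noise under pure local privacy. Duchi et al. (2013, 2018) show that Laplace noise loses a factor $d$ in mean squared error, and they give rate-optimal non-additive randomisers (see also Asi et al., 2022). Their negative result is specific to Laplace noise. Aliakbarpour et al. (2025) study general randomisers with heterogeneous privacy levels.

Work on optimal additive noise usually minimizes the size of the noise (Hardt and Talwar, 2010; Geng and Viswanath, 2016; Wei et al., 2026). Like the staircase density of Geng and Viswanath (2016), our density is defined piecewise, but it does not reduce the size of the noise. Nonlinear post-processing of standard noise has been used to debias nonlinear statistics (Calmon et al., 2025; Hillebrand et al., 2026; Dufraiche et al., 2026). We use it to reduce the variance of a linear statistic, at the cost of a small bias. Pathegama et al. (2026) improve on independent additive noise by correlating it across providers, which our protocol does not allow.

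Our learner combines the potential of Van der Hoeven (2019), the reduction of Cutkosky and Orabona (2018), and the addition of iterates of Cutkosky (2019). Our lower bound uses Assouad's method, as in Duchi et al. (2018) and Acharya et al. (2023). Extremal polynomials are an established source of hard distributions (Cai and Low, 2011; Wu and Yang, 2019).

**Outline** Section 2 fixes the setting and recalls two tools. Section 3 contains the randomiser and the upper bounds, and section 4 the lower bound. Section 5 gives two examples and section 6 concludes. Longer proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

This section defines private additive noise and the learning protocol, and states the known guarantees on which we build.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $B$ is its closed unit ball. The characteristic function of a probability measure $\mu$ is $\hat\mu(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}\mu(dx)$. Noise $\xi$ is symmetric if $\xi$ and $-\xi$ have the same distribution. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $1/\infty=0$.

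### 2.1 Additive Noise with User-Specified Privacy

**Definition 1.** *A distribution $\rho$ on $\mathbb R^d$ is $\epsilon$-private if $\xi\sim\rho$ satisfies*
$$\Pr(g+\xi\in E)\le e^{\epsilon}\Pr(g'+\xi\in E)$$
*for all $g,g'\in B$ and all Borel sets $E$.*

This is $\epsilon$-local differential privacy of the randomiser $g\mapsto g+\xi$. Provider $t$ has a fixed level $\epsilon_t\in(0,1]\cup\{\infty\}$, where $\infty$ means that no noise is added. A provider with a finite level above $1$ can use level $1$.

### 2.2 Online Convex Optimization with Additive Noise

In each round $t=1,\dots,T$:

1. The learner announces $w_t\in\mathbb R^d$, where $\mathbb E\|w_t\|<\infty$.
2. An adversary picks a convex $1$-Lipschitz loss $\ell_t$ and a subgradient $g_t\in\partial\ell_t(w_t)$.
3. The provider draws $\xi_t\sim\rho_t$, independently of everything so far, and reports $\tilde g_t=g_t+\xi_t$.

The regret against a fixed $u$ is
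$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\sum_{t=1}^T\langle w_t-u,g_t\rangle .$$
We abbreviate
$$S=\sum_{t=1}^T\epsilon_t^{-2},\qquad V=\sum_{t=1}^T\mathbb E\|g_t\|^2\le T .$$

In our upper bounds the learner is not told the levels. In our lower bound it knows every $\rho_t$. The *minimax regret with additive noise* is
$$\mathfrak R(T,d,\epsilon)=\inf_{\rho_1,\dots,\rho_T}\ \inf_{\text{learner}}\ \sup_{\text{adversary},\ u\in B}\mathbb E[\mathcal R_T(u)],$$
where each $\rho_t$ is $\epsilon$-private.

### 2.3 Learning the Direction and the Norm

Given vectors $y_1,y_2,\dots$, the *direction learner* starts at $z_1=0$ and lets $z_{t+1}$ be the projection onto $B$ of $z_t-\sqrt2\,y_t/(\sum_{s\le t}\|y_s\|^2)^{1/2}$. It does not move while the denominator is zero. The following bound for adaptive gradient descent is standard (McMahan and Streeter, 2010; Duchi et al., 2011).

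**Lemma 1.** *For every sequence $y_1,\dots,y_T$ and every $z\in B$, we have $\sum_t\langle z_t-z,y_t\rangle\le\sqrt{8\sum_t\|y_t\|^2}$.*

Given scalars $x_1,x_2,\dots$, the *norm learner* predicts
$$p_t=\mathbb E_{\alpha}\Big[\alpha\exp\Big(-\sum_{s<t}(\alpha x_s+\alpha^2x_s^2)\Big)\Big],\qquad\alpha\text{ uniform on }[-\tfrac15,\tfrac15].$$
This is Algorithm 1 of Van der Hoeven (2019) with the uniform prior. To state its guarantee, define for $U,Q\ge0$
$$\Psi_U(Q)=\inf_{0<\eta\le1/10}\Big\{\frac{\ln(e+U/\eta^2)}{\eta}+4\eta Q\Big\}.$$
This function is concave and nondecreasing in $Q$. With $l=\ln(e+U(100+Q))$ it satisfies
$$4\sqrt Q\le\Psi_U(Q)\le5\sqrt{Ql}+10\,l,\tag{4}$$
where the upper bound comes from $\eta=(100+Q/l)^{-1/2}$.

**Lemma 2.** *Suppose that each $x_t$ is integrable and, given the past, symmetric about its conditional mean $m_t\in[-1,1]$. Then for all $U\ge0$,*
$$\mathbb E\Big[\sum_t(p_t-U)m_t\Big]\le1+U\,\mathbb E\Big[\Psi_U\Big(\sum_tx_t^2\Big)\Big].$$

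This is a variant of Theorem 1 of Van der Hoeven (2019). Appendix A derives the form stated here.

## 3 The Fresnel Randomiser

The logarithm of the Laplace density has slope of order $\epsilon$ in the radial direction. A shift by $g\in B$ can change the radius by $1$, but for a typical direction it changes the radius by only about $1/\sqrt d$. Hence the Laplace randomiser typically uses a small part of its privacy budget. We cut space into thin spherical shells, make the density steep inside each shell, and reset it at each boundary, as in a Fresnel lens. The resets preserve privacy, and a report from the middle of a shell reveals the steep slope.

The construction has one public parameter $L\ge1$. Suppose first that $L\le d/144$ and $\epsilon\le1$, and set
$$h=12\sqrt{L/d}\le1,\qquad\lambda=\epsilon/6 .$$
Shell $n\ge0$ is the set $\{z:nh\le\|z\|<(n+1)h\}$. For $a\ge0$ and $z$ in shell $n$, let
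$$f_a(z)=e^{-\lambda hn}\Big(1+a\,\frac{(n+1)^2-\|z\|^2/h^2}{2n+1}\Big),\qquad Z_a=\int_{\mathbb R^d}f_a(z)\,dz.\tag{5}$$

The learner uses the middle third of each shell. Let
$$W=\big\{R>3/h:\ R/h-\lfloor R/h\rfloor\in[\tfrac13,\tfrac23]\big\},$$
and define the *decoder*
$$\phi(y)=\begin{cases}y&\text{if }\|y\|\le1,\\ 4h\,y&\text{if }\|y\|\in W,\\ 0&\text{otherwise.}\end{cases}\tag{6}$$
The first case serves providers who add no noise.

The decoder does not depend on $\epsilon$, because each provider calibrates the height $a$ of the ripples to it. For $R\in W$ and $n=\lfloor R/h\rfloor$, put
$$b(R)=e^{-\lambda hn}\frac{2R}{(2n+1)h},\qquad J=\int_{\|y\|\in W}\|y\|\,b(\|y\|)\,dy .$$
The provider solves the equation
$$4aJ=dZ_a,\tag{7}$$
which is linear in $a$ and involves only radial integrals. *Fresnel noise at level $\epsilon$* has density $f_a/Z_a$.

If $L>d/144$ we use no ripples: the density is proportional to $e^{-\lambda\|z\|}$ and $\phi$ is the identity. At level $\infty$ the noise is zero.

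**Lemma 3.** *Let $\epsilon\in(0,1]$. If $L\le d/144$, equation (7) has a unique solution, and it lies in $(0,\epsilon/2]$. For every $L\ge1$, Fresnel noise is rotation invariant and $\epsilon$-private, and its density is within a factor $2$ of the probability density proportional to $e^{-\lambda\|z\|}$. In particular, $\mathbb E\|\xi\|\le12d/\epsilon$ and $\mathbb E\|\xi\|^2\le144d^2/\epsilon^2$.*

The noise can thus be drawn by rejection sampling, with at most two Laplace proposals on average. Although it is as large as Laplace noise, decoding removes most of the variance.

**Lemma 4.** *Let $\xi$ be Fresnel noise at level $\epsilon\in(0,1]\cup\{\infty\}$. For every $g\in B$,*
$$\big\|\mathbb E[\phi(g+\xi)]-g\big\|\le3000\,e^{-L},\qquad\mathbb E\|\phi(g+\xi)\|^2\le\|g\|^2+\frac{Cd\min\{d,L\}}{\epsilon^2}.$$

Both lemmas are proved in Appendix B. The main point is that (5) is affine in $\|z\|^2$. The first moment of $f_a(\cdot-g)$ over a sphere would therefore be exactly linear in $g$, were it not for the exponentially few directions in which the shift crosses into another shell.

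### 3.1 Competitors in the Unit Ball

**Theorem 1.** *Suppose provider $t$ adds Fresnel noise at level $\epsilon_t$, and the direction learner receives $\phi(\tilde g_t)$. Whatever predictions $w_t$ are played, every $u\in B$ satisfies*
$$\mathbb E\Big[\sum_{t=1}^T\langle z_t-u,g_t\rangle\Big]\le C\Big(\sqrt{V+d\min\{d,L\}S}+Te^{-L}\Big).$$
*In particular, this bounds $\mathbb E[\mathcal R_T(u)]$ when $w_t=z_t$.*

*Proof.* Both $z_t$ and $g_t$ are determined before $\xi_t$ is drawn, and $\|z_t-u\|\le2$. By Lemma 4, replacing $g_t$ with $\phi(\tilde g_t)$ changes the expectation by at most $6000\,Te^{-L}$. Now apply Lemma 1, Jensen's inequality, and the second bound of Lemma 4. $\square$

### 3.2 Unconstrained Competitors

The decoded reports are biased and need not be symmetric, so Lemma 2 does not apply to them. However, the norm learner does not need them. It sees only a one-dimensional projection of the report, and such a projection of the raw noise already has variance $O(d/\epsilon^2)$. Algorithm 1 therefore learns the direction from decoded reports and the norm from raw reports. It also runs a copy that never decodes, in case providers prefer other noise.

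---
**Algorithm 1** Decoded Black-Box Reduction

---
**Require:** $L\ge1$, two direction learners, and two norm learners.

For $t=1,\dots,T$:

1. For $i=1,2$, get $z_t^i$ from direction learner $i$ and $p_t^i$ from norm learner $i$.
2. Play $w_t=p_t^1z_t^1+p_t^2z_t^2$ and receive $\tilde g_t$.
3. Send $\tilde g_t$ to direction learner 1 and $\phi(\tilde g_t)$ to direction learner 2.
4. For $i=1,2$, send $\langle z_t^i,\tilde g_t\rangle$ to norm learner $i$.

---

**Theorem 2.** *Algorithm 1 with $L=1+\ln T$ has the following guarantees for every $u\in\mathbb R^d$.*

*(a) If the providers use arbitrary integrable symmetric noise, then*
$$\mathbb E[\mathcal R_T(u)]\le2+2\|u\|\,\mathbb E\Big[\Psi_{\|u\|}\Big(\sum_{t=1}^T\|\tilde g_t\|^2\Big)\Big].$$

*(b) If every provider $t$ uses Fresnel noise at level $\epsilon_t$, then with $\Lambda=\ln\big(eT(1+\|u\|)(1+dS)\big)$,*
$$\mathbb E[\mathcal R_T(u)]\le2+C\|u\|\Big(\sqrt{(V+dS)\Lambda}+\Lambda\Big).$$

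The proof is in Appendix B. By (4), part (a) is the data-dependent bound of Van der Hoeven (2019). Part (b) is the precise form of (2). The additive term $\|u\|\Lambda$ was omitted from both (1) and (2).

## 4 A Lower Bound for All Additive Noise

For an arbitrary $\epsilon$-private randomiser, Duchi et al. (2018) bound the divergence between two report distributions by $4(e^\epsilon-1)^2$ times the squared total variation distance between the input distributions. For additive noise, total variation can be replaced by a distance between characteristic functions, which may be exponentially smaller.

**Lemma 5.** *For every $\epsilon$-private $\rho$ with $0<\epsilon<\infty$ there is a probability measure $\sigma$ on $\mathbb R^d$ such that all probability measures $\mu,\mu'$ on $B$ satisfy*
$$\mathrm{KL}(\mu*\rho\,\|\,\mu'*\rho)\le(e^\epsilon-1)^2\int|\hat\mu(\omega)-\hat\mu'(\omega)|^2\,\sigma(d\omega).$$

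No smoothness or symmetry of $\rho$ is assumed. To use the lemma we need distributions whose means are much further apart than their characteristic functions. Let $\mathcal V=\{\pm1/\sqrt d\}^d$, and let $v^j$ be $v\in\mathcal V$ with the sign of coordinate $j$ reversed.

**Lemma 6.** *Let $k$ be an integer with $1\le k\le d/9$, and let $D\in\{1,d\}$. There are a number $\beta>0$ with $\beta^2\ge9k/(81^kD)$ and probability measures $(\mu_v)_{v\in\mathcal V}$ on $\frac56B$ with means $\beta v$ for which the following holds. For every $\omega$, the quantity*
$$\Delta_v(\omega)=\sum_{j=1}^d|\hat\mu_v(\omega)-\hat\mu_{v^j}(\omega)|^2$$
*is at most $256\beta^2/k$ on average over $v$ if $D=1$, and for every $v$ if $D=d$.*

The measures are truncated mixtures of Gaussians of different widths, centred at small positive and negative multiples of $v$. The weights come from a Chebyshev polynomial, so that the contributions of the components nearly cancel at all but low frequencies.

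**Theorem 3.** *Let $d\ge9$, $U>0$, and $\epsilon_1,\dots,\epsilon_T\in(0,1]$, and put $N=S\min_t\epsilon_t^4/d$. Let each $\rho_t$ be $\epsilon_t$-private. Set $D=1$ if the $\rho_t$ are fixed in advance, and $D=d$ if the learner may choose $\rho_t$ on the basis of earlier reports. If $N\ge D$, then for every learner there are a fixed sequence of losses and a competitor with $\|u\|=U$ such that*
$$\mathbb E[\mathcal R_T(u)]\ge c\,U\sqrt{dS\,\min\{d,\ 1+\ln(N/D)\}} .$$

Lemmas 5 and 6 and Theorem 3 are proved in Appendix C. We can now establish (3).

**Corollary 1.** *For $d\ge9$, $\epsilon\in(0,1]$, and $N=T\epsilon^2/d\ge1$,*
$$\frac c\epsilon\sqrt{dT\min\{d,1+\ln N\}}\ \le\ \mathfrak R(T,d,\epsilon)\ \le\ \frac C\epsilon\sqrt{dT\min\{d,1+\ln N\}} .$$

*Proof.* The lower bound is Theorem 3 with $U=D=1$. For the upper bound take $L=1+\ln N$ in Theorem 1, and note that $Te^{-L}\le T/\sqrt N=\sqrt{dT}/\epsilon$. $\square$

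The case $D=d$ shows that choosing the noise interactively does not change this rate once $N\ge d^2$.

Theorem 3 also shows that Algorithm 1 can be optimal up to a constant, although it knows neither $\|u\|$ nor the levels. Suppose that all $\epsilon_t\le1$, $d\ge\max\{9,\ln T\}$, $N\ge\sqrt T$, and $1\le\|u\|\le T$. Since $N\le T\min_t\epsilon_t^2/d$, we have $dS\le T^2$. Theorem 2(b) and Theorem 3 with $D=1$ then both give the order $\|u\|\sqrt{dS\ln(eT)}$.

## 5 Motivating Examples

Our first example is a mixed population, in which $m$ providers ask for level $\epsilon\le1$ and the rest add no noise. With Laplace noise, the leading term in the bound of Van der Hoeven (2019) is $\|u\|\sqrt{(V+md^2/\epsilon^2)\Lambda}$. Theorem 2(b) gives $\|u\|\sqrt{(V+md/\epsilon^2)\Lambda}$. The number of private providers that the learner can accommodate before the noise dominates the bound thus grows from $V\epsilon^2/d^2$ to $V\epsilon^2/d$.

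Our second example is mean estimation. Here $x_1,\dots,x_T$ are independent draws from an unknown distribution on $B$, and the learner sees $x_t+\xi_t$. The mean squared error is of order $d^2/(T\epsilon^2)$ when Laplace reports are averaged, and $d/(T\epsilon^2)$ with the best general randomiser (Duchi et al., 2018). The best additive noise lies between the two.

**Corollary 2.** *For $d\ge9$, $\epsilon\in(0,1]$, and $T\ge d/\epsilon^2$, the minimax mean squared error over all $\epsilon$-private $\rho_1,\dots,\rho_T$ and all estimators is of order*
$$\frac{d}{T\epsilon^2}\,\min\Big\{d,\ 1+\ln\frac{T\epsilon^2}d\Big\}.$$
*It is attained by averaging decoded Fresnel reports.*

The proof is at the end of Appendix C.

## 6 Conclusions

We determined the minimax regret of locally private OCO when providers only add noise. Compared with general randomisers, the price is the square root of $\min\{d,1+\ln(T\epsilon^2/d)\}$. The resulting improvement over Laplace noise is available with symmetric noise, undisclosed privacy levels, and unconstrained competitors.

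Our results concern rates: the constants are large and we have not optimized them. As with Laplace noise, the size of a report carries information about the level, so an undisclosed level is not itself differentially private. We leave open the sharp rate for large $\epsilon$, for other norms, and for interactively chosen noise at short horizons.

## A Details from Section 2

*Proof.* (of Lemma 2) Lemma 4 of Van der Hoeven (2019) states that $\mathbb E[e^{Y-Y^2}]\le1+\mathbb E[Y]$ whenever $Y$ is symmetric about its mean and $|\mathbb E[Y]|\le\frac15$. Let
$$F_t=\mathbb E_\alpha\exp\Big(-\sum_{s\le t}(\alpha x_s+\alpha^2x_s^2)\Big).$$
Taking $Y=-\alpha x_t$ shows that the conditional mean of $F_t$ is at most $F_{t-1}-p_tm_t$. For each $t$, both $F_t$ and $p_t$ are bounded. With $X=-\sum_tx_t$ and $Q=\sum_tx_t^2$ we obtain
$$\mathbb E\Big[\sum_t(p_t-U)m_t\Big]\le1+\mathbb E[UX-F_T].$$

It remains to show that $UX-F_T\le U\Psi_U(Q)$. This is clear if $X\le0$ or $U=0$. Otherwise fix $\eta\in(0,\frac1{10}]$ and put $y=\eta X-4\eta^2Q$. Restricting $\alpha$ to $[\eta,2\eta]$ gives $F_T\ge\eta e^y$, so
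$$UX-F_T\le4U\eta Q+\frac U\eta y-\eta e^y\le4U\eta Q+\frac U\eta\Big(\ln\frac U{\eta^2}-1\Big),$$
where we maximized over $y$. Taking the infimum over $\eta$ finishes the proof. $\square$

## B Details from Section 3

*Proof.* (of Lemma 3) Let $Z=\int e^{-\lambda\|z\|}dz$. Under the density $e^{-\lambda\|z\|}/Z$ the radius has the Gamma distribution with shape $d$ and rate $\lambda$. Its first two moments are $d/\lambda$ and $d(d+1)/\lambda^2$, so the moment bounds follow from the comparison of densities. For $L>d/144$ the remaining claims are immediate. Assume $L\le d/144$ and let $a\in[0,\epsilon/2]$.

*Comparison with the Laplace density.* The fraction in (5) lies in $(0,1]$. Hence, for $z$ in shell $n$,
$$e^{-\lambda\|z\|}\le e^{-\lambda hn}\le f_a(z)\le\tfrac32e^{-\lambda hn}\le\tfrac32e^{1/6}e^{-\lambda\|z\|}\le2e^{-\lambda\|z\|}.\tag{8}$$
Thus $Z\le Z_a\le2Z$, and the normalized densities are within a factor $2$.

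*Privacy.* If the norms of $z$ and $z'$ differ by at most $2$, their shell indices satisfy $h|n-n'|\le2+h\le3$. Therefore
$$f_a(z)/f_a(z')\le e^{3\lambda}(1+a)\le e^\epsilon.\tag{9}$$
Applying this to $z=y-g$ and $z'=y-g'$ gives Definition 1.

*Calibration.* For $R\in W$ and $n=\lfloor R/h\rfloor$ we have
$$\tfrac23e^{-\lambda hn}\le b(R)\le\tfrac43e^{-\lambda hn}.\tag{10}$$
It follows that
$$J\ge\frac23\int_{\|y\|\in W}\|y\|e^{-\lambda\|y\|}dy=\frac23\cdot\frac{dZ}\lambda\Pr(\Gamma\in W),$$
where $\Gamma$ has the Gamma distribution with shape $d+1$ and rate $\lambda$.

The density of $\Gamma$ is unimodal and vanishes at $0$ and at infinity. By Stirling's inequality its maximum $M$ satisfies $M\le\lambda/\sqrt{2\pi d}\le1/(15\sqrt d)$. The indicator of the middle thirds, minus $\frac13$, has an antiderivative bounded by $h$ in absolute value. Integration by parts shows that $\Gamma$ lies in a middle third with probability at least $\frac13-2hM$. Also, $\Pr(\Gamma\le3/h)\le3M/h$. Since $2h\le\sqrt d/6$ and $3/h\le\sqrt d/4$,
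$$\Pr(\Gamma\in W)\ge\frac13-\frac1{36}>\frac14 .$$

Hence $J\ge dZ/\epsilon$. The affine function $a\mapsto4aJ-dZ_a$ is negative at $0$ and at least $2dZ-2dZ=0$ at $\epsilon/2$. So it has exactly one zero, which lies in $(0,\epsilon/2]$. $\square$

*Proof.* (of Lemma 4) If $\epsilon=\infty$, then $\phi(g+\xi)=g$. If $L>d/144$, then $\phi$ is the identity and the claims follow from Lemma 3. Assume from now on that $\epsilon\le1$ and $L\le d/144$. By Lemma 3,
$$\mathbb E\|\phi(g+\xi)\|^2\le1+16h^2\big(1+144d^2/\epsilon^2\big)\le CdL/\epsilon^2 ,$$
which is the second claim. For the first, rotate so that $g=\|g\|e_1$.

*One sphere.* Fix $R\in W$, let $n=\lfloor R/h\rfloor$, and let $\theta$ be uniform on the unit sphere. Let $\bar f$ be given by formula (5), with this fixed $n$, on all of $\mathbb R^d$. Expanding $\|R\theta-g\|^2$ gives
$$\bar f(R\theta-g)=\kappa+\frac ah\,b(R)\langle\theta,g\rangle,\tag{11}$$
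where $\kappa$ is the value of $\bar f$ at radius $R'=\sqrt{R^2+\|g\|^2}$. Since $R\le R'\le R+\frac1{2R}<R+\frac h6$, the radius $R'$ belongs to shell $n$. So $\kappa$ is also the value of $f_a$ there, and $\kappa\le\frac32e^{-\lambda hn}$.

Next,
$$R-\langle\theta,g\rangle\le\|R\theta-g\|\le R-\langle\theta,g\rangle+\frac1{2R}.$$
If $|\theta_1|\le h/6$, then $\|R\theta-g\|$ differs from $R$ by less than $h/3$. In that case $R\theta-g$ lies in shell $n$, where $f_a=\bar f$.

If $|\theta_1|>h/6$, we use that $\|R\theta-g\|$ and $R'$ differ by at most $2$. By (9),
$$|f_a(R\theta-g)-\kappa|\le(e^\epsilon-1)\kappa\le3\epsilon e^{-\lambda hn}.$$
Together with (10), (11), and $a\le\epsilon/2$, this yields
$$|(f_a-\bar f)(R\theta-g)|\le e^{-\lambda hn}\Big(3\epsilon+\frac{2\epsilon}{3h}|\theta_1|\Big)\le\frac{19\epsilon}h\,e^{-\lambda hn}|\theta_1| .$$

The even moments of $\sqrt d\,\theta_1$ are at most those of a standard normal variable. Thus $\mathbb E[d\theta_1^2e^{d\theta_1^2/4}]\le2^{3/2}<3$, and
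$$\mathbb E\big[\theta_1^2\,\mathbf 1\{|\theta_1|>h/6\}\big]\le\frac3de^{-dh^2/144}=\frac3de^{-L}.$$
The difference $(f_a-\bar f)(R\theta-g)$ depends on $\theta$ only through $\theta_1$, so its average against $\theta$ is parallel to $e_1$. Using $\mathbb E[\theta]=0$ and $\mathbb E[\theta\theta^\top]=I_d/d$ in (11), we conclude that
$$\Big\|\mathbb E[\theta f_a(R\theta-g)]-\frac{a\,b(R)}{hd}\,g\Big\|\le\frac{57\epsilon}{hd}\,e^{-\lambda hn}e^{-L}.\tag{12}$$

*All spheres.* In polar coordinates,
$$\mathbb E\big[\phi(g+\xi)\mathbf 1\{\|g+\xi\|\in W\}\big]=\frac{4h}{Z_a}\int_{\|y\|\in W}\|y\|\;\mathbb E_\theta\big[\theta f_a(\|y\|\theta-g)\big]\,dy .$$
The main term in (12) contributes $\frac{4aJ}{dZ_a}g$, which equals $g$ by (7). Since $e^{-\lambda hn}\le f_a(y)$ on shell $n$, the error term contributes a vector of norm at most
$$\frac{228\,\epsilon}d\,e^{-L}\,\mathbb E\|\xi\|\le2736\,e^{-L}.$$
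Finally, the first case of (6) contributes a vector of norm at most
$$\Pr(\|\xi\|\le2)\le2(2\lambda)^d/d!\le2\cdot3^{-d}\le2e^{-L}.\qquad\square$$

*Proof.* (of Theorem 2) Write $u=Uz$ with $U=\|u\|$ and $\|z\|=1$, and let $m_t^i=\langle z_t^i,g_t\rangle$. For $\{i,i'\}=\{1,2\}$,
$$\sum_t\langle w_t-u,g_t\rangle=\sum_tp_t^{i'}m_t^{i'}+\sum_t(p_t^i-U)m_t^i+U\sum_t\langle z_t^i-z,g_t\rangle .$$
Given everything that precedes $\xi_t$, the input of each norm learner is symmetric about the corresponding $m_t^i\in[-1,1]$. We apply Lemma 2 with competitor $0$ to the first sum and with competitor $U$ to the second:
$$\mathbb E[\mathcal R_T(u)]\le2+U\,\mathbb E\Big[\Psi_U\Big(\sum_t\langle z_t^i,\tilde g_t\rangle^2\Big)\Big]+U\,\mathbb E\Big[\sum_t\langle z_t^i-z,g_t\rangle\Big].\tag{13}$$

For (a) take $i=1$. In the middle term use $\langle z_t^1,\tilde g_t\rangle^2\le\|\tilde g_t\|^2$. In the last term replace $g_t$ with $\tilde g_t$, which preserves the expectation. Then apply Lemma 1 and the lower bound in (4).

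For (b) take $i=2$. Rotation invariance and Lemma 3 give
$$\mathbb E\langle z_t^2,\tilde g_t\rangle^2\le\mathbb E\|g_t\|^2+\frac{\mathbb E\|\xi_t\|^2}d\le\mathbb E\|g_t\|^2+\frac{144d}{\epsilon_t^2}.$$
By concavity, the middle term of (13) is at most $U\Psi_U(V+144dS)$, which by (4) is at most $CU(\sqrt{(V+dS)\Lambda}+\Lambda)$. Theorem 1 gives the same bound for the last term, because $L\le\Lambda$ and $Te^{-L}\le1$. $\square$

## C Details from Sections 4 and 5

### C.1 The Information Inequality

*Proof.* (of Lemma 5) If $E$ is a Lebesgue null set, then $\int_B\rho(E-g)\,dg=0$ by Fubini's theorem. So $\rho(E-g)=0$ for some $g\in B$, and privacy gives $\rho(E)=0$. Hence $\rho$ has a density, which we also call $\rho$. For each $g\in B$,
$$e^{-\epsilon}\rho(y)\le\rho(y-g)\le e^\epsilon\rho(y)\quad\text{for almost every }y.\tag{14}$$

The Fourier series of the triangle wave gives
$$x=\frac{8\epsilon}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi x}{2\epsilon}\qquad(|x|\le\epsilon).$$
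Written in complex exponentials, this series has coefficients whose absolute values sum to $\epsilon$. The absolute sum of coefficients is submultiplicative under products of series. Substituting into the power series of $2\sinh(x/2)$ therefore gives real numbers $s_n$ and complex numbers $c_n$ with
$$2\sinh(x/2)=\sum_nc_ne^{\mathrm is_nx}\quad(|x|\le\epsilon),\qquad M:=\sum_n|c_n|\le2\sinh(\epsilon/2).$$

Let $\psi_n=\rho^{1/2+\mathrm is_n}$, with $\psi_n=0$ where $\rho=0$. Then $|\psi_n|^2=\rho$. Taking $x=\ln(\rho(y-g)/\rho(y))$, we find that for each $g\in B$ and almost every $y$,
$$\rho(y-g)-\rho(y)=\sqrt{\rho(y)\rho(y-g)}\;2\sinh(x/2)=\sum_nc_n\overline{\psi_n(y)}\,\psi_n(y-g).$$
Where $\rho(y)=0$, the first and last expressions both vanish by (14).

We integrate this identity against $\nu=\mu-\mu'$, which has total mass zero. By Fubini's theorem, almost everywhere,
$$\nu*\rho=\sum_nc_n\overline{\psi_n}\cdot(\nu*\psi_n).$$
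The Cauchy–Schwarz inequality then gives
$$|\nu*\rho|^2\le M\rho\sum_n|c_n|\,|\nu*\psi_n|^2 .$$

By (14), $\mu'*\rho\ge e^{-\epsilon}\rho$ almost everywhere. Bounding KL by the $\chi^2$-divergence and using Plancherel's theorem, we obtain
$$\mathrm{KL}(\mu*\rho\,\|\,\mu'*\rho)\le e^\epsilon M\sum_n|c_n|\,\|\nu*\psi_n\|_{L^2}^2=e^\epsilon M^2\int|\hat\nu|^2\,d\sigma,$$
where
$$\sigma(d\omega)=\sum_n\frac{|c_n|}M\,\frac{|\hat\psi_n(\omega)|^2}{(2\pi)^d}\,d\omega .$$
This measure depends only on $\rho$ and $\epsilon$, and it has mass one because $\|\psi_n\|_{L^2}=1$. Finally, $e^\epsilon M^2\le(e^\epsilon-1)^2$. $\square$

### C.2 The Hard Distributions

*Proof.* (of Lemma 6) Let $H_n$ be the Chebyshev polynomial of the second kind, so that $H_n(\cos\vartheta)=\sin((n+1)\vartheta)/\sin\vartheta$. From $H_0=1$, $H_1=2x$, and $H_{n+1}=2xH_n-H_{n-1}$, the absolute values of the coefficients of $H_n$ sum to at most $3^n$. Define
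$$P(x)=\frac{xH_{k-1}(x)}k=\sum_{n=1}^ka_nx^n,\qquad A=\sum_{n=1}^k|a_n| .$$
Then
$$P(1)=1,\qquad1\le A\le\frac{3^{k-1}}k,\qquad P(x)^2\le\frac{x^2}{k^2(1-x^2)}\quad(0\le x<1).\tag{15}$$
Set
$$r=\frac1{3k^{3/2}A\sqrt D}\le\frac13,\qquad\beta=\frac rA\ge\frac{3\sqrt k}{9^k\sqrt D}.$$

*Construction.* Draw $n\in\{1,\dots,k\}$ with probability $|a_n|/A$, and then draw $\zeta\sim\mathcal N(0,\frac n{16kd}I_d)$. Let $\mu_v$ be the distribution of
$$\operatorname{sign}(a_n)\,rv+\zeta\,\mathbf 1\{\|\zeta\|\le\tfrac12\}.$$
It is supported on $\frac56B$, and its mean is $rvP(1)/A=\beta v$. Let $\mu_v^\circ$ be the distribution obtained without the indicator.

*Without truncation.* The claim is trivial at $\omega=0$, so fix $\omega\ne0$. Put $y=\|\omega\|^2/(16kd)$ and $x=e^{-y/2}$. Then
$$\hat\mu_v^\circ(\omega)=\cos(r\langle\omega,v\rangle)\,\frac{\sum_n|a_n|x^n}A+\mathrm i\,\sin(r\langle\omega,v\rangle)\,\frac{P(x)}A .$$

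Reversing coordinate $j$ changes the sine by at most $2r|\omega_j|/\sqrt d$. By (15), $P(x)^2\le1/(k^2(e^y-1))\le1/(k^2y)$. The squared changes of the imaginary part therefore sum over $j$ to at most
$$4r^2\cdot16ky\cdot\frac1{k^2yA^2}=\frac{64\beta^2}k .$$

For the real part let $\gamma_j=\sum_{l\ne j}\omega_lv_l$. Reversing coordinate $j$ changes the cosine by
$$2|\sin(r\gamma_j)\sin(r\omega_jv_j)|\le2r^2|\gamma_j||\omega_j|/\sqrt d .$$
The factor multiplying the cosine is at most $x$. The average of $\gamma_j^2$ over $v$ is at most $\|\omega\|^2/d$, and $\gamma_j^2\le\|\omega\|^2$ for every $v$. So, on average if $D=1$ and for every $v$ if $D=d$, the squared changes of the real part sum to at most
$$4r^4D(16ky)^2e^{-y}=\frac{1024}9\,y^2e^{-y}\,\frac{\beta^2}k\le\frac{62\beta^2}k ,$$
where we used $y^2e^{-y}\le4/e^2$.

*Truncation.* By the Chernoff bound,
$$\tau:=\Pr(\|\zeta\|>\tfrac12)\le\Pr(\chi_d^2>4d)\le(4e^{-3})^{d/2}\le e^{-3d/4}.$$
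Also $|\hat\mu_v-\hat\mu_v^\circ|\le2\tau$. Using $(s+t)^2\le2s^2+2t^2$, we get, in the same sense as before,
$$\Delta_v(\omega)\le\frac{252\beta^2}k+32d\,e^{-3d/2}.$$
Since $k\le d/9$, we have $81^k\le e^{d/2}$ and hence $4\beta^2/k\ge36e^{-d/2}/d$. This exceeds $32de^{-3d/2}$, because $d^2e^{-d}<1$. $\square$

### C.3 Regret and Mean Estimation

*Proof.* (of Theorem 3) Take
$$k=\min\big\{\lfloor d/9\rfloor,\ 1+\lfloor\log_{81}(N/D)\rfloor\big\}\ge\tfrac1{18}\min\{d,\ 1+\ln(N/D)\},$$
and let $\beta$ and $\mu_v$ be as in Lemma 6. Since $81^kD\le81N$, we have $\beta^2\ge k/(9N)$. Define
$$\beta_t=\frac1{40\,\epsilon_t^2}\sqrt{\frac{kd}S}\le\frac1{40}\sqrt{\frac kN}.$$
Then $\beta_t\le\beta$. Moreover $\beta_t\le\frac1{40}$, because $k\le1+\ln N\le N$.

*The adversary.* Draw $v$ uniformly from $\mathcal V$. Given $v$, draw $x_1,\dots,x_T$ independently, with $x_t$ distributed as
$$\mu_{v,t}=\frac{\beta_t}\beta\,\mu_v+\Big(1-\frac{\beta_t}\beta\Big)\delta_0 .$$
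Thus $x_t$ has conditional mean $\beta_tv$. Set
$$\ell_t(w)=\langle x_t,w\rangle+\beta_t\max\{\|w\|-U,0\},\qquad u=-Uv .$$
These losses are convex, and they are $1$-Lipschitz since $\frac56+\frac1{40}<1$. We use the subgradient
$$g_t=x_t+\beta_t\mathbf 1\{\|w_t\|>U\}\,w_t/\|w_t\| .$$
Its second term is determined by $w_t$, so observing $\tilde g_t$ is equivalent to observing $y_t=x_t+\xi_t$.

*Information.* Condition on the learner's internal randomness. Then $w_t$ and $\rho_t$ are functions of $y_1,\dots,y_{t-1}$ that do not depend on $v$. Let $\mathbb P_v$ be the distribution of $(y_1,\dots,y_T)$ given $v$. By the chain rule,
$$\sum_j\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})=\sum_t\mathbb E_{\mathbb P_v}\Big[\sum_j\mathrm{KL}(\mu_{v,t}*\rho_t\,\|\,\mu_{v^j,t}*\rho_t)\Big].$$
Let $\sigma_t$ be the measure that Lemma 5 associates with $\rho_t$. Since $(e^{\epsilon_t}-1)^2\le3\epsilon_t^2$, the sum inside the expectation is at most
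$$3\epsilon_t^2\,\frac{\beta_t^2}{\beta^2}\int\Delta_v\,d\sigma_t .$$

If the $\rho_t$ are fixed, then $\sigma_t$ is deterministic, and we average over $v$ inside the integral. Otherwise we use the bound of Lemma 6 that holds for every $v$. In both cases,
$$\mathbb E_v\Big[\frac1d\sum_j\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^j})\Big]\le\frac{768}{kd}\sum_t\epsilon_t^2\beta_t^2=\frac{768}{1600}<\frac12 .$$
By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_v$ and $\mathbb P_{v^j}$ is at most $\frac12$ on average over $v$ and $j$.

For any vector $z$ computed from the reports,
$$\mathbb P_v(v_jz_j\ge0)+\mathbb P_{v^j}(-v_jz_j\ge0)\ge1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^j}).$$
Averaging over $v$, $j$, and the learner's randomness gives
$$\mathbb E\Big[\frac1d\,\#\{j:v_jz_j\ge0\}\Big]\ge\frac14.\tag{16}$$

*Regret.* Let $Uz_t$ be the projection of $w_t$ onto $UB$. Since $\|v\|=1$,
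$$\langle v,w_t\rangle+\max\{\|w_t\|-U,0\}\ge U\langle v,z_t\rangle .$$
Since also $\|z_t\|\le1$,
$$1+\langle v,z_t\rangle\ge\frac12\|v+z_t\|^2\ge\frac1{2d}\,\#\{j:v_jz_{t,j}\ge0\}.$$
Given $v$, the vector $x_t$ is independent of $w_t$. Hence (16) yields
$$\mathbb E[\mathcal R_T(u)]\ge U\sum_t\beta_t\,\mathbb E[1+\langle v,z_t\rangle]\ge\frac U8\sum_t\beta_t=\frac U{320}\sqrt{kdS}.$$
The variables $v,x_1,\dots,x_T$ are drawn before the game starts, so some fixed value of them gives at least this expected regret. $\square$

*Proof.* (of Corollary 2) Let $N=T\epsilon^2/d$ and $L=1+\ln N$. By Lemma 4, the estimator $\frac1T\sum_t\phi(x_t+\xi_t)$ has variance at most $C\min\{d,L\}/N$ and squared bias at most $Ce^{-2L}\le C/N$.

For the lower bound use the distributions $\mu_{v,t}$ from the previous proof, with $D=1$ and all $\epsilon_t=\epsilon$. They do not depend on $t$, and their mean is $\beta_1v$ with $\beta_1^2=k/(1600N)$. Every estimator $\hat m$ satisfies
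$$\|\hat m-\beta_1v\|^2\ge\frac{\beta_1^2}d\,\#\{j:v_j\hat m_j\le0\}.$$
By (16) with $z=-\hat m$, its mean squared error is at least $k/(6400N)$ for some $v$. Since $k\ge\frac1{18}\min\{d,1+\ln N\}$, this proves the claim. $\square$
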